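\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1.} \textit{#2}}
\numberwithin{equation}{section}

\begin{document}

\title{Discontinuities of optimal controls for semilinear heat equations when a mixed pointwise constraint degenerates to a state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small Distributed control of a semilinear heat equation with quadratic control cost and the constraint $\varepsilon u+y\le\psi$ is studied in dimension $N\le3$. For $\varepsilon>0$ and regular data, optimal controls are known to be H\"older continuous. For $\varepsilon=0$ and $\psi$ of class $C^4$, we find all interior discontinuities of a bounded locally optimal control. They are the points of the support of the multiplier at which the spatial Hessian of $\psi-y$ has rank at least two. If $N=2$, the oscillation at such a point is exactly twice the smaller eigenvalue. For linear-quadratic problems with $N=2$ or $3$, we then show that such points occur for a nonempty open set of data. For these data the H\"older norms of the optimal controls blow up as $\varepsilon\to0$.}

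\section{Introduction}

Let $\Omega\subset\R^N$, $N\le3$, be a bounded domain, and let $Q=\Omega\times(0,T)$, $\nu>0$ and $\varepsilon\ge0$. We look for a control $u\in L^\infty(Q)$ and a state $y\in L^\infty(Q)\cap L^2(0,T;H^1_0(\Omega))$ such that
\begin{align}
&J(y,u):=\int_Q\Big(L(x,t,y)+\frac\nu2u^2\Big)dxdt\to\inf,\label{P1}\\
&y_t-\Delta y+f(y)=u\quad\text{in }Q,\label{P2}\\
&y=0\quad\text{on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0,\label{P3}\\
&g(x,t,y,u):=\varepsilon u+y-\psi(x,t)\le0\quad\text{a.e. in }Q.\label{P4}
\end{align}

For $\varepsilon>0$, \eqref{P4} is a mixed pointwise constraint. Khanh and Kien \cite{KK} proved for a general class of such constraints that the multipliers are bounded functions when $1/g_u$ is bounded. Building on R\"osch and Tr\"oltzsch \cite{RT}, they also proved that optimal controls and multipliers are H\"older continuous when $g_u\ge\gamma>0$, the cost is strongly convex in $u$, and the data and the domain are regular. The bound on $1/g_u$ is kept in the recent paper \cite{Kh}.

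A main use of \eqref{P4}, however, is the Lavrentiev approximation of the state constraint $y\le\psi$, in which $g_u=\varepsilon$ tends to zero \cite{MPT,NT}. One therefore wants to know whether continuity of the optimal control survives in the limit. For ordinary differential equations with first-order state constraints it does, under the convexity and independence assumptions of Hager \cite{Ha}. For parabolic equations the multiplier becomes a measure \cite{Ca}. Christof and Vexler \cite{CV} showed that the adjoint state is nevertheless much more regular than a general solution with measure data, and \cite{CMV} contains an elliptic result of this kind. To our knowledge, the published results do not decide whether the parabolic optimal control is continuous.

We answer this question in the interior of $Q$. Let $\varepsilon=0$, $f\in C^2$ and $\psi\in C^4$, and let $(\bar y,\bar u)$ be a local solution with multiplier $e$. Theorem \ref{T1} shows that $\psi-\bar y$ has a spatial Hessian at every contact point. Let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be its eigenvalues, completed by zeros if $N<3$. The control is continuous off $\supp e$, and at every point of $\supp e$ its oscillation satisfies
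$$
2\lambda_2\le\osc\bar u\le2(\lambda_2+\lambda_3).
$$
Thus $\bar u$ is continuous if $N=1$, and the oscillation is known exactly if $N=2$.

The case $\lambda_2>0$ is not exceptional. Take a linear-quadratic problem with $N=2$ or $3$ whose unconstrained optimal state touches $\psi$ at a single interior point, with nondegenerate spatial Hessian. Theorem \ref{T3} shows that for \emph{all} nearby data, either the constraint is redundant or the optimal control is discontinuous. The size of the discontinuity stays bounded away from zero, however slightly the unconstrained state violates the bound. It is present for analytic data and cannot be removed by a small perturbation. Theorem \ref{T2} is a semilinear version for bounded convergent sequences of local solutions.

The proof treats $w=\psi-\bar y$ as the solution of an obstacle problem for $\Delta^2-\partial_t^2$. From the biharmonic obstacle problem we borrow difference quotients and the combination $\partial_{nn}-\frac12\Delta$, which go back to Frehse \cite{F1,F2}; see also Caffarelli and Friedman \cite{CF}. The elliptic argument rests on the sign of a kernel. In our problem this sign appears after integration in time. To use it, we first prove a power decay of $w_t$ at contact points, by Maz'ya's method of testing with the fundamental solution \cite{Ma} and an inequality of Mayboroda and Maz'ya \cite{MM}. It follows that, up to a continuous function, the relevant potentials of $e$ depend only on the time integrals of their kernels.

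Section 2 contains these auxiliary results. The discontinuities are characterized in Section 3. Section 4 proves that they occur for open sets of data and draws the consequences for $\varepsilon\to0$.

\section{Some auxiliary facts}

\subsection{The multiplier and a fourth-order obstacle problem}

For $\xi=(x,t)$ put $\|\xi\|=\max\{|x|,|t|^{1/2}\}$. The open balls of this metric are $Q_r(\xi)$, with $Q_r=Q_r(0)$, and the spaces $C^\alpha$ refer to it. The symbols $\nabla$, $D^2$ and $\Delta$ act on $x$. We write $v\in W^{2,1}_p$ if $v,v_t,\nabla v,D^2v\in L^p$. Set
$$
P=\partial_t-\Delta,\qquad P^*=-\partial_t-\Delta,\qquad \A=P^*P=\Delta^2-\partial_t^2,
$$
$$
\osc_\xi v=\lim_{r\to0}\Big(\operatorname*{ess\,sup}_{Q_r(\xi)}v-\operatorname*{ess\,inf}_{Q_r(\xi)}v\Big).
$$
We use the interior estimates for the heat equation \cite{LSU}. If $Pv=k$ or $P^*v=k$ in $Q_r$, and $r'<r$, $1<p<\infty$, $0<\alpha<1$, then
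\begin{align*}
\|v\|_{W^{2,1}_p(Q_{r'})}&\le C\big(\|k\|_{L^p(Q_r)}+\|v\|_{L^1(Q_r)}\big),\\
\|v_t\|_{C^\alpha(Q_{r'})}+\|D^2v\|_{C^\alpha(Q_{r'})}&\le C\big(\|k\|_{C^\alpha(Q_r)}+\|v\|_{L^1(Q_r)}\big).
\end{align*}
Functions in $W^{2,1}_{10}(Q_r)$ have a bounded continuous gradient and lie in $C^\alpha$ for every $\alpha<1$.

Our hypotheses are the following.

\smallskip\noindent$(H1)$ $f\in C^2(\R)$, $\psi\in C^4(\overline Q)$ and $y_0\in L^\infty(\Omega)$.

\smallskip\noindent$(H2)$ $L$ is measurable in $(x,t)$ and of class $C^1$ in $y$, $L(\cdot,\cdot,0)\in L^1(Q)$, and $L_y$ is bounded on $Q\times[-m,m]$ for every $m$.

\smallskip
A \emph{local solution} is a feasible pair that minimizes $J$ among the feasible pairs in one of its neighbourhoods in $L^\infty(Q)\times L^\infty(Q)$.

\begin{lemma}\label{L1}
Assume $(H1)$, $(H2)$ and $\varepsilon=0$. Let $(\bar y,\bar u)$ be a local solution, $w=\psi-\bar y$ and $\varphi=\nu\bar u$. The distribution $e$ defined in $Q$ by
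\begin{equation}\label{adj}
P^*\varphi+f'(\bar y)\varphi=-L_y(\cdot,\bar y)-e
\end{equation}
is a nonnegative Radon measure supported in $\{w=0\}$. Moreover $w\in W^{2,1}_{10,\rm loc}(Q)$ and
\begin{equation}\label{weq}
Pw=P\psi+f(\bar y)-\bar u,\qquad \A w=e/\nu+F,\qquad F\in L^{10}_{\rm loc}(Q).
\end{equation}
\end{lemma}

\begin{proof}
Since $P\bar y$ is bounded, $\bar y$ and $w$ belong to $W^{2,1}_{10,\rm loc}$ and are continuous in $Q$. For $\zeta\in C_c^\infty(Q)$, the state $y_s=\bar y-s\zeta$ corresponds to the control $u_s=\bar u-sP\zeta+f(y_s)-f(\bar y)$. The derivative of $J(y_s,u_s)$ at $s=0$ is $\langle e,\zeta\rangle$. The pair is feasible for $s>0$ if $\zeta\ge0$, and for all small $|s|$ if $\supp\zeta\subset\{w>0\}$. This proves the assertions on $e$. Finally, \eqref{weq} holds with
$$
F=\A\psi+P^*(f(\bar y))+f'(\bar y)\bar u+L_y(\cdot,\bar y)/\nu .
$$
\end{proof}

We call $e$ the multiplier, and its support is taken relative to $Q$. Near a given $\xi\in Q$, replace $w$ by $r^{-2}w(\xi+(rx,r^2t))$ with $r$ small. This does not change the values of $w_t$, $D^2w$ and $Pw$. If $N<3$, regard $w$ as a function of three space variables that does not depend on the last $3-N$, and multiply $e$ by Lebesgue measure in those variables. We arrive at the following situation in $\R^3\times\R$.

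\smallskip\noindent$(A)$ In $Q_3$ we have $w\ge0$ and $\A w=\mu+F$, where $\mu\ge0$ is a Radon measure supported in $Z=\{w=0\}$, and
$$
\|w\|_{W^{2,1}_{10}(Q_3)}+\|Pw\|_{L^\infty(Q_3)}+\|F\|_{L^{10}(Q_3)}\le K .
$$

Let $\mu'$ be the restriction of $\mu$ to $Q_2$. Testing with a cutoff function gives $\mu(Q_2)\le CK$. In the rest of this section the space dimension is three.

\subsection{The fundamental solution and a weighted inequality}

Let $\mathcal H_m$ be the set of functions $\Phi\in C^\infty(\R^4\setminus\{0\})$ with $\Phi(rx,r^2t)=r^{-m}\Phi(x,t)$ for $r>0$. Let $G(x,t)=(4\pi t)^{-3/2}\exp(-|x|^2/4t)$ for $t>0$ and $G=0$ for $t\le0$. Put
$$
G_\pm(x,t)=G(x,\pm t),\qquad E(x,t)=\frac12\int_{|t|}^\infty G(x,s)\,ds .
$$
Then $G_\pm\in\mathcal H_3$, $E\in\mathcal H_1$, $E(\xi)\ge c/\|\xi\|$, and
\begin{equation}\label{E1}
E_t=\tfrac12(G_--G_+),\qquad \Delta E=-\tfrac12(G_-+G_+),\qquad PE=G_-,\qquad \A E=\delta_0 .
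\end{equation}
For $t\ne0$, $E(\cdot,t)$ is the convolution of $1/(8\pi|x|)$ with $G(\cdot,|t|)$. For $x\neq0$,
\begin{equation}\label{E2}
\int_\R G_\pm\,dt=\frac1{4\pi|x|},\qquad
\int_\R D^2E\,dt=\int_0^\infty\Big(\frac{x\otimes x}{4s}-\frac{\rm Id}2\Big)G\,ds
=\frac{x\otimes x-|x|^2\,\rm Id}{8\pi|x|^3}.
\end{equation}

The next lemma is a form of an inequality from \cite{MM}. We include the proof because our functions need not vanish near the pole.

\begin{lemma}\label{L2}
Let $W=|x|^{-1}*m$, where $m\ge0$ is a Schwartz function on $\R^3$. For every $v\in H^2(\R^3)$ with compact support,
$$
\int_{\R^3}\big(W(\Delta v)^2-2D^2W\nabla v\cdot\nabla v\big)dx\ge0 .
$$
\end{lemma}

\begin{proof}
By density and superposition of translates, it suffices to take $v\in C_c^\infty$ and $W=1/|x|$, with the distributional Hessian
$$
D^2W={\rm p.v.}\,\frac{3x\otimes x-|x|^2\,\rm Id}{|x|^5}-\frac{4\pi}3\,\delta_0\,{\rm Id}.
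$$
The point mass gives a nonnegative contribution. Write $v(r\omega)-v(0)=r\,a(s,\omega)$, where $s=\log r$ and $\omega\in S^2$, and let $\Lambda=-\Delta_{S^2}$. With norms and scalar products in $L^2(S^2)$, the remaining contribution is the improper integral over $s\in\R$ of
\begin{align*}
&\|a''+3a'+(2-\Lambda)a\|^2-4\|a+a'\|^2+2(\Lambda a,a)\\
&\qquad=\|a''\|^2+((1+2\Lambda)a',a')+(\Lambda(\Lambda-2)a,a)+b'(s),
\end{align*}
where $b=3\|a'\|^2+2(a',(2-\Lambda)a)+((2-3\Lambda)a,a)$. The eigenvalues of $\Lambda$ are $0,2,6,\dots$, so the first three terms on the right are nonnegative. We have $b(+\infty)=0$. As $s\to-\infty$, $a'\to0$ and $a\to a_0:=\nabla v(0)\cdot\omega$ in $C^2(S^2)$. Since $\Lambda a_0=2a_0$, we get $b(-\infty)=-4\|a_0\|^2\le0$.
\end{proof}

\subsection{Decay of the time derivative at contact points}

\begin{lemma}\label{L3}
There are absolute constants $\alpha\in(0,1)$ and $C$ such that $(A)$ implies
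$$
\Big(r^{-5}\int_{Q_r(\xi)}w_t^2\Big)^{1/2}\le CKr^\alpha\qquad\text{for all }\xi\in Z\cap Q_2,\ 0<r\le1 .
$$
\end{lemma}

\begin{proof}
Translate $\xi$ to the origin and work in $Q_1$. Define
$$
\B_\eta(z)=\int\Big(\eta\big(z_t^2+(\Delta z)^2\big)-2D^2\eta\nabla z\cdot\nabla z+\tfrac12z^2\A\eta\Big)dxdt .
$$
For $\eta\in C_c^\infty$, integration by parts gives $\B_\eta(z)=\int\big(z_t(\eta z)_t+\Delta z\,\Delta(\eta z)\big)$.

\step{1}{An inequality for $w_t$.} Write $v^s=(v(x,t+s)-v(x,t))/s$, also for measures. Since $w\ge0$, $\mu\ge0$ and $w\mu=0$, the measure $w^s\mu^s$ is nonpositive. Let $0\le\eta\in C_c^\infty(Q_1)$. The function $\eta w^s$ is continuous and lies in $W^{2,1}_2$, so by mollification we may test $\A w^s=\mu^s+F^s$ with it. This gives
\begin{equation}\label{dq}
\B_\eta(w^s)\le-\int F(\eta w^s)^{-s}\le\|F\|_{L^2(Q_1)}\|(\eta w^s)_t\|_{L^2}.
\end{equation}
Take $\eta=\zeta^4$ for a cutoff function $\zeta$, so that $|D^2\eta|\le C\zeta^2$. Use the identity
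$$
\int\zeta^2|\nabla v|^2=-\int\zeta^2v\Delta v+\frac12\int v^2\Delta(\zeta^2)
$$
with $v=w^s$, Young's inequality, and $H^2$ regularity on time slices. It follows that $w^s$ is bounded in $W^{2,1}_{2,\rm loc}$ as $s\to0$. Hence $z=w_t\in W^{2,1}_{2,\rm loc}(Q_1)$.

Weak convergence in $W^{2,1}_{2,\rm loc}$ implies strong $L^2_{\rm loc}$ convergence of the functions and their gradients. So $\B_\eta$ is weakly lower semicontinuous, and \eqref{dq} yields
\begin{equation}\label{in1}
\B_\eta(z)\le-\int F(\eta z)_t\qquad\text{for all }0\le\eta\in C_c^\infty(Q_1).
\end{equation}
In three dimensions $H^2$ embeds into the continuous functions. Therefore $w(0,t)=\int_0^tz(0,s)\,ds$, and
\begin{equation}\label{in2}
\int_0^tz(0,s)\,ds\ge0\qquad\text{for }-1<t<1 .
\end{equation}

Call a pair $(z,F)\in L^2(Q_1)^2$ \emph{admissible} if $z\in W^{2,1}_{2,\rm loc}(Q_1)$ and \eqref{in1}, \eqref{in2} hold. The computation above gives, for admissible pairs and $r<1$,
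\begin{equation}\label{cac}
\|z\|_{W^{2,1}_2(Q_r)}\le C_r\big(\|z\|_{L^2(Q_1)}+\|F\|_{L^2(Q_1)}\big).
\end{equation}
Admissibility is preserved when $z$ converges weakly in $W^{2,1}_{2,\rm loc}$ and in $L^2$ and $F$ converges in $L^2$. It is also preserved by the scaling
$$
z_r(x,t)=z(rx,r^2t),\qquad F_r(x,t)=r^2F(rx,r^2t),\qquad 0<r\le1 .
$$

\step{2}{If $(z,0)$ is admissible, then $z_r\to0$ in $L^2(Q_1)$ as $r\to0$.} Choose nonnegative functions $\sigma\in C_c^\infty(Q_2)$ and $\zeta\in C_c^\infty(Q_1)$ with $\sigma=1$ on $Q_1$ and $\zeta=1$ on $Q_{1/2}$. For $r\le1/8$ put $\sigma^{(r)}=r^{-5}\sigma(x/r,t/r^2)$ and $W=E*\sigma^{(r)}$. Then $\A W=\sigma^{(r)}$, and each slice $W(\cdot,t)$ is a weight as in Lemma \ref{L2}.

The integrands of $\B_W(\zeta z)$ and $\B_{\zeta W}(z)$ agree in $Q_{1/2}$. Outside $Q_{1/2}$, $W$ and its derivatives are bounded uniformly in $r$. Since $\B_{\zeta W}(z)\le0$, Lemma \ref{L2} gives
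$$
\int_{Q_{1/2}}Wz_t^2+\frac12\int\sigma^{(r)}z^2\le\B_W(\zeta z)\le C,
$$
with $C$ independent of $r$. By Fatou's lemma,
\begin{equation}\label{fin}
\int_{Q_{1/2}}\frac{z_t^2}{\|\xi\|}\,d\xi<\infty,\qquad \sup_{r\le1/8}r^{-5}\int_{Q_r}z^2<\infty .
\end{equation}

By \eqref{cac} and \eqref{fin}, every sequence $r\to0$ has a subsequence along which $z_r$ converges weakly in $W^{2,1}_{2,\rm loc}(\R^4)$ to a function $z_0$. For all $\varrho>0$,
$$
\int_{Q_\varrho}z_0^2\le C\varrho^5,\qquad\int_{Q_\varrho}|D^2z_0|^2\le C\varrho .
$$
Moreover $\int_{Q_\varrho}(\partial_tz_r)^2=r^{-1}\int_{Q_{r\varrho}}z_t^2\to0$ by \eqref{fin}, so $z_0$ does not depend on $t$. The second bound then reads $\int_{|x|<\varrho}|D^2z_0|^2dx\le C/\varrho$. Hence $z_0$ is affine, and the first bound makes it constant. Finally, \eqref{in2} gives $tz_0\ge0$ for $t$ of both signs. Thus $z_0=0$.

\step{3}{Iteration.} There is $\theta\in(0,1/2)$ with the following property: if $(z,F)$ is admissible, $\|z\|_{L^2(Q_1)}\le1$ and $\|F\|_{L^2(Q_1)}\le\theta$, then $\|z_r\|_{L^2(Q_1)}\le1/2$ for some $r\in[\theta,1/2]$. Otherwise, take counterexamples with $\theta\to0$. By \eqref{cac}, a subsequence converges to an admissible pair $(z,0)$ with $\|z_r\|_{L^2(Q_1)}\ge1/2$ for all $r\le1/2$. This contradicts Step 2.

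Return to $z=w_t$. H\"older's inequality gives $\|F_r\|_{L^2(Q_1)}\le CKr^{3/2}$. So there is $K'\le CK$ with $\|z\|_{L^2(Q_1)}\le K'$ and $\|F_r\|_{L^2(Q_1)}\le\theta K'r$ for $r\le1$. By induction we find radii $r_0=1$ and $r_{j+1}\in[\theta r_j,r_j/2]$ with $\|z_{r_j}\|_{L^2(Q_1)}\le2^{-j}K'$. The lemma follows with $\theta^\alpha=1/2$.
\end{proof}

\subsection{Potentials of the multiplier}

For a unit vector $n\in\R^3$ define the kernels
$$
I=c_1(|x|^4+t^2)^{-3/4},\qquad I_n=c_2(x\cdot n)^2(|x|^4+t^2)^{-5/4},
$$
with $I(0)=\infty$ and $I_n(0)=0$. Both are nonnegative, lower semicontinuous and in $\mathcal H_3$. By \eqref{E2}, we can choose $c_1,c_2>0$ so that, for $x\ne0$,
\begin{equation}\label{match}
\int_\R I\,dt=\int_\R G_\pm\,dt,\qquad
\int_\R I_n\,dt=\frac{(x\cdot n)^2}{8\pi|x|^3}=\int_\R\big(\partial_{nn}E-\tfrac12\Delta E\big)dt .
\end{equation}
The kernel $I(\xi)$ is comparable to $\|\xi\|^{-3}$ and is locally integrable. Every $\Phi\in\mathcal H_3$ satisfies $|\Phi|\le C_\Phi I$.

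\begin{lemma}\label{L4}
Assume $(A)$. Let $\Phi\in\mathcal H_3$ satisfy $\int_\R\Phi(x,t)\,dt=0$ for all $x\neq0$. Then there is a function of $C^\alpha(Q_1)$ norm at most $C_\Phi K$ which equals $\Phi*\mu'$ at every point of $Q_1$ where $I*\mu'$ is finite.
\end{lemma}

\begin{proof}
The formulas $R(x,t)=\int_{-\infty}^t\Phi(x,s)\,ds=-\int_t^\infty\Phi(x,s)\,ds$ define $R\in\mathcal H_1$ with $R_t=\Phi$. Here the first is used near the negative time axis and the second near the positive one. Take $\chi\in C_c^\infty(Q_1)$ with $\chi=1$ on $Q_{1/2}$, and put
$$
\chi_j=\chi(2^jx,4^jt),\qquad\Phi_j=\partial_t((1-\chi_j)R),\qquad R_j=(\chi_j-\chi_{j+1})R .
$$
Since $|\Phi_j|\le CI$, we have $\Phi_j*\mu'\to\Phi*\mu'$ wherever $I*\mu'<\infty$. The function $\Phi_1*\mu'$ and its first derivatives are bounded by $CK$. For $j\ge1$, the equation in $(A)$ gives in $Q_1$
$$
k_j:=(\Phi_{j+1}-\Phi_j)*\mu'=(\partial_tR_j)*\mu=(\A R_j)*w_t-(\partial_tR_j)*F .
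$$

If $Q_{2^{-j}}(\xi)$ does not meet $Z$, then $k_j$ vanishes near $\xi$. Otherwise $Q_{2^{-j}}(\xi)\subset Q_{2^{1-j}}(\xi')$ for some $\xi'\in Z\cap Q_2$. Since $|\A R_j|\le C2^{5j}$ and $|\partial_tR_j|\le C2^{3j}$, Lemma \ref{L3} and H\"older's inequality give $|k_j(\xi)|\le CK2^{-j\alpha}$. Differentiating the kernels gives the same bound for $2^{-j}|\nabla k_j|$ and $4^{-j}|\partial_tk_j|$. Hence
$$
|k_j(\xi_1)-k_j(\xi_2)|\le CK2^{-j\alpha}\min\{1,2^j\|\xi_1-\xi_2\|\}\qquad\text{in }Q_1,
$$
and summation over $j$ completes the proof.
\end{proof}

Put $h=w-E*\mu'$ and $V=G_-*\mu'$. Then $P^*(Ph)=F$ in $Q_2$, and the $L^1(Q_2)$ norms of $h$ and $Ph$ are at most $CK$. The two interior estimates and \eqref{E1} give
\begin{equation}\label{h}
\|h_t\|_{C^\alpha(Q_1)}+\|D^2h\|_{C^\alpha(Q_1)}\le CK,\qquad Pw=Ph+V\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{L5}
Under $(A)$, the following assertions hold in $Q_1$.

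\noindent$(i)$ $I*\mu'\le CK$ everywhere. For $\Phi\in\mathcal H_3$, every point is a Lebesgue point of $\Phi*\mu'$ with respect to the cylinders $Q_r(\xi)$.

\noindent$(ii)$ $w_t\in C^\alpha$, and $M:=D^2h+(D^2E)*\mu'$ is a bounded representative of $D^2w$.

\noindent$(iii)$ $\tr M+V$ is continuous. The functions $V$ and $Mn\cdot n-\frac12\tr M$, where $|n|=1$, are lower semicontinuous.
\end{lemma}

\begin{proof}
By \eqref{h}, $V\le CK$ a.e. Lemma \ref{L4} with $\Phi=I-G_-$ gives $I*\mu'\le CK$ a.e. By Fatou's lemma, $I*\mu'$, $I_n*\mu'$ and $V$ are lower semicontinuous. So the bound on $I*\mu'$ holds everywhere. The mean of $I(\cdot-\xi')$ over $Q_r(\xi)$ is at most $CI(\xi-\xi')$. The assertion on Lebesgue points therefore follows by dominated convergence with respect to $d\mu'(\xi')$.

Lemma \ref{L4} now applies at every point of $Q_1$. With $\Phi=E_t$ it shows that $w_t=h_t+E_t*\mu'$ and $\tr M+V=\Delta h+E_t*\mu'$ are in $C^\alpha$. The entries of $D^2E$ belong to $\mathcal H_3$, so $M$ is bounded. Finally, by \eqref{match} and Lemma \ref{L4}, $Mn\cdot n-\frac12\tr M$ differs from $I_n*\mu'$ by a continuous function.
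\end{proof}

\section{Characterization of the discontinuities of optimal controls}

For a positive semidefinite $N\times N$ matrix, $\lambda_1\ge\lambda_2\ge\lambda_3$ denote its eigenvalues, with $\lambda_j=0$ for $j>N$. We say that $\bar u$ is continuous at $\xi$ if $\osc_\xi\bar u=0$. At any other point, every representative of $\bar u$ is discontinuous.

\begin{theorem}\label{T1}
Assume $(H1)$, $(H2)$, $N\le3$ and $\varepsilon=0$. Let $(\bar y,\bar u)$ be a local solution of \eqref{P1}--\eqref{P4} with multiplier $e$. Then the following assertions hold.

\noindent$(i)$ (expansion) $\bar y_t$ is locally H\"older continuous in $Q$. For every $\xi\in Q$ with $\bar y(\xi)=\psi(\xi)$ there is a symmetric matrix $M(\xi)\ge0$ such that
\begin{equation}\label{tay}
(\psi-\bar y)(\xi+(x,t))=\tfrac12M(\xi)x\cdot x+o(|x|^2+|t|).
\end{equation}

\noindent$(ii)$ (oscillation) $\bar u$ is continuous at every point of $Q\setminus\supp e$. For every $\xi\in\supp e$,
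\begin{equation}\label{main}
2\lambda_2(M(\xi))\le\osc_\xi\bar u\le2\lambda_2(M(\xi))+2\lambda_3(M(\xi)).
\end{equation}

\noindent$(iii)$ (discontinuity set) The set of discontinuities of $\bar u$ in $Q$ is
$$
\{\xi\in\supp e:\ \rank M(\xi)\ge2\},
$$
and it has $e$-measure zero. It is empty if $N=1$. If $N=2$, both inequalities in \eqref{main} are equalities.
\end{theorem}

\begin{proof}
All assertions are local, so we assume $(A)$ and work in $Q_1$. By \eqref{weq} and \eqref{h}, $\bar u+V$ agrees a.e. with a continuous function. Thus $\osc_\xi\bar u=\osc_\xi V$, which vanishes off $\supp\mu$.

\step{1}{The expansion.} By Lemma \ref{L5}, $w_t\in C^\alpha$. At $\xi\in Z$ the function $w$ has a minimum, so $w$, $\nabla w$ and $w_t$ vanish there. Since $w_t$ and $D^2w$ are bounded, the functions $r^{-2}w(\xi+(rx,r^2t))$ are locally bounded and equicontinuous as $r\to0$. Let $w_0$ be a limit of a subsequence. Then $\partial_tw_0=0$, and $D^2w_0=M(\xi)$ because $\xi$ is a Lebesgue point of $M$. Also $w_0\ge0=w_0(0)$. Hence $w_0=\frac12M(\xi)x\cdot x$ and $M(\xi)\ge0$. This proves $(i)$. If $N<3$, the rows and columns of $M(\xi)$ belonging to the added variables are zero.

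\step{2}{The rank of $M$ is at most one $\mu$-almost everywhere.} Let $\xi\in Z$ and $\rank M(\xi)\ge2$. Choose a unit vector $n$ with $\ker M(\xi)\subset\R n$, and an index $i$ with $|n_i|\ge1/\sqrt3$. By \eqref{tay}, the points $\xi+(x,t)\in Z$ satisfy $|x-(x\cdot n)n|=o(|x|+|t|^{1/2})$. So for some integer $m$,
\begin{equation}\label{cone}
|x|\le2|x_i|+|t|^{1/2}\qquad\text{whenever }\xi+(x,t)\in Z,\ \|(x,t)\|<1/m .
\end{equation}
Group these points $\xi$ according to $i$ and $m$. Cut each group into finitely many pieces of diameter less than $1/m$, and take closures in $Q_1$. We obtain countably many sets $Y$, in each of which the difference of any two points satisfies the inequality in \eqref{cone}.

For $r<1$, partition $Y$ by a grid of size $r\times r^2$ in the variables $(x_i,t)$. There are at most $Cr^{-3}$ parts, each of diameter at most $3r$. The Cauchy--Schwarz inequality gives
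$$
(\mu\otimes\mu)\{(\xi,\xi')\in Y\times Y:\ \|\xi-\xi'\|\le3r\}\ge c\,r^3\mu(Y)^2 .
$$
Multiply by $r^{-4}$ and integrate over $(0,1)$. The left side becomes at most $C\int_YI*\mu'\,d\mu$, which is finite by Lemma \ref{L5}. Hence $\mu(Y)=0$.

\step{3}{The oscillation is attained along the support.} We show that, for $\xi\in\supp\mu$,
\begin{equation}\label{att}
\osc_\xi V=\lim_{r\to0}\ \sup_{Q_r(\xi)}V-V(\xi)=\lim_{r\to0}\ \sup_{Q_r(\xi)\cap\supp\mu}V-V(\xi).
\end{equation}
Every point is a Lebesgue point of $V$, so its essential and pointwise bounds on open sets agree. The first equality now follows from lower semicontinuity.

For the second we adapt the classical proof of the maximum principle for potentials \cite{La}. For small $r$, let $Y_r=Q_r(\xi)\cap\supp\mu$ and $V^r=G_-*(\mu|_{Y_r})$. We claim that
\begin{equation}\label{mp}
V^r\le\sup_{Y_r}V^r\quad\text{in }Q_1 .
\end{equation}
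By Lemma \ref{L5}$(i)$ and Egorov's theorem, $Y_r$ is, up to a $\mu$-null set, an increasing union of compact sets $Y$ with
$$
\lim_{\varrho\to0}\ \sup_{\zeta\in Y}\int_{Y\cap Q_\varrho(\zeta)}I(\zeta-\xi')\,d\mu(\xi')=0 .
$$
The same is true with the supremum over all $\zeta\in\R^4$. Indeed, if $\zeta^*\in Y$ is nearest to $\zeta$, then $\|\zeta^*-\xi'\|\le2\|\zeta-\xi'\|$ for all $\xi'\in Y$. Therefore $G_-*(\mu|_Y)$ is a uniform limit of continuous functions. It vanishes at infinity and solves the backward heat equation off $Y$, so it attains its maximum on $Y$. Monotone convergence gives \eqref{mp}.

The function $V-V^r$ is continuous at $\xi$. For $r<\varrho$ we thus have
$$
\osc_\xi V=\osc_\xi V^r\le\sup_{Y_r}V^r\le\sup_{Y_r}V^\varrho .
$$
As $r\to0$, the right side tends to $\lim_{r\to0}\sup_{Y_r}V-V(\xi)+V^\varrho(\xi)$. Since $V^\varrho(\xi)\to0$ as $\varrho\to0$, we obtain \eqref{att}.

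\step{4}{Proof of \eqref{main}.} Let $\xi\in\supp\mu$ and write $\lambda_j=\lambda_j(M(\xi))$. Consider points $\xi_k\in Z$ with $\xi_k\to\xi$. After passing to a subsequence, $M(\xi_k)\to M'\ge0$. By Lemma \ref{L5}$(iii)$,
\begin{equation}\label{mat}
d:=\tr M(\xi)-\tr M'=\lim_kV(\xi_k)-V(\xi),\qquad M'\ge M(\xi)-\frac d2\,{\rm Id}.
\end{equation}
By \eqref{att}, $d\le\osc_\xi V$.

Step 2 allows us to choose the $\xi_k$ with $\rank M(\xi_k)\le1$. Then \eqref{mat} gives $0=\lambda_2(M')\ge\lambda_2-d/2$. This is the lower bound.

Step 3 allows us instead to choose the $\xi_k$ with $d=\osc_\xi V$. Then
$$
\lambda_1+\lambda_2+\lambda_3-d=\tr M'\ge\lambda_1(M')\ge\lambda_1-d/2 .
$$
This is the upper bound. Assertion $(iii)$ follows from $(ii)$ and Step 2.
\end{proof}

\section{Discontinuous optimal controls for open sets of data}

We now show that points of rank at least two arise when the constraint begins to act. A point of a compact subset of $Q$ is called \emph{first} (\emph{last}) if its time coordinate is minimal (maximal) in that set.

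\begin{theorem}\label{T2}
Let $N\le3$ and $\varepsilon=0$, and fix $f$ and $\nu$. Let $(y_k,u_k)$ be local solutions, with multipliers $e_k$, for data $L_k,\psi_k$ satisfying $(H1)$ and $(H2)$. Let $U=\overline{Q_\varrho(\xi_*)}\subset Q$ and suppose that:

\noindent$(a)$ $y_k$, $u_k$ and $\partial_yL_k(\cdot,y_k)$ are bounded in $L^\infty(U)$, and $\psi_k$ is bounded in $C^4(U)$;

\noindent$(b)$ $\psi_k-y_k\to w_*$ uniformly on $U$, and $\xi_*$ is the only zero of $w_*$ in $U$;

\noindent$(c)$ $0<e_k(U)\to0$.

\noindent Then $D^2w_*$ is continuous near $\xi_*$. If $\xi_k$ is a first or last point of $U\cap\supp e_k$, the matrices of Theorem \ref{T1} satisfy $M_k(\xi_k)\to M_*:=D^2w_*(\xi_*)$. In particular,
$$
\liminf_{k\to\infty}\osc_{\xi_k}u_k\ge2\lambda_2(M_*).
$$
\end{theorem}

\begin{proof}
By $(b)$, the sets $U\cap\supp e_k$ shrink to $\xi_*$. Rescale $Q_{\varrho/2}(\xi_*)$ to $Q_3$ as in Section 2.1. By $(a)$, condition $(A)$ holds with $K$ independent of $k$.

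By $(c)$, the convolution of $\mu_k'$ with any locally integrable kernel tends to zero in $L^1(Q_1)$. Hence $h_k\to w_*$ in $L^1(Q_1)$, and \eqref{h} gives $D^2h_k\to D^2w_*$ uniformly. In the same way, the H\"older bound of Lemma \ref{L4} gives
$$
(I-G_\pm)*\mu_k'\to0\quad\text{uniformly in }Q_1 .
$$
At a last point there is no mass at later times, so $G_-*\mu_k'$ vanishes there. At a first point $G_+*\mu_k'$ vanishes. In both cases $(I*\mu_k')(\xi_k)\to0$. Since $|D^2E|\le CI$,
$$
M_k(\xi_k)=D^2h_k(\xi_k)+(D^2E*\mu_k')(\xi_k)\to M_* .
$$
The last assertion follows from \eqref{main}.
\end{proof}

We verify these assumptions for the linear-quadratic problem
\begin{equation}\label{LQ}
f=0,\qquad y_0=0,\qquad L=\tfrac12(y-y_d)^2,
\end{equation}
with data $(y_d,\psi)$ in
$$
\mathcal D=L^\infty(Q)\times\{\psi\in C^4(\overline Q):\ \min\psi>0\}.
$$
Let $S:L^2(Q)\to L^2(Q)$ be the control-to-state map, and write $J(u)=J(Su,u)$. The \emph{free state} is the optimal state of the problem without \eqref{P4}. The next lemma is related to the regularity results of \cite{CMV,CV}, and we claim no novelty for it.

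\begin{lemma}\label{L6}
Assume \eqref{LQ}, $(y_d,\psi)\in\mathcal D$ and $0\le\varepsilon\le1$. There is a unique minimizer $u_\varepsilon$ among the feasible controls in $L^2(Q)$. It satisfies $\|u_\varepsilon\|_{L^\infty(Q)}\le C$, where $C$ depends only on $\nu$, $T$ and bounds for $\|y_d\|_{L^\infty}$ and $\|\psi\|_{C^2}$. For $\varepsilon>0$ it is locally H\"older continuous, and $u_\varepsilon\rightharpoonup u_0$ in $L^2(Q)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
The problem is strongly convex and $u=0$ is feasible, so $u_\varepsilon$ exists and is unique. Let $\varepsilon>0$, $u=u_\varepsilon$ and $y=Su$. The energy identity gives $(Sv,v)\ge0$ for all $v$. Hence $\varepsilon+S$ is invertible and $\|\varepsilon(\varepsilon+S)^{-1}\|\le1$.

In the variable $(\varepsilon+S)u$ the constraint is a pointwise upper bound. So there is $e\in L^2(Q)$ such that, with $q=(\psi-y)/\varepsilon$ and $\varphi=S^*(y_d-y-e)$,
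$$
\nu u=\varphi-\varepsilon e,\qquad e\ge0,\qquad u\le q,\qquad e(q-u)=0 .
$$
In particular $u=\min\{\varphi/\nu,q\}$.

Put $K_0=\|P\psi\|_\infty$. Then $\varepsilon Pq+q\ge P\psi\ge-K_0$, and $q\ge0$ on the parabolic boundary. The weak maximum principle gives $q\ge-K_0$. Hence
$$
y_d-y\ge-K_1,\qquad K_1:=\|y_d\|_\infty+\|\psi\|_\infty+K_0 .
$$
The function $v=\varphi+\nu K_0+K_1(T-t)$ satisfies $P^*v\ge-e$. Where $e>0$ we have $\varphi\ge\nu q\ge-\nu K_0$, so $e=0$ on $\{v<0\}$. Testing with the negative part of $v$ gives $v\ge0$. Thus $u\ge-K_2$, where $K_2=K_0+K_1T/\nu$. It follows in turn that $y\ge-K_2T$ and $\nu u\le\varphi\le T(\|y_d\|_\infty+K_2T)$. So $e$ is bounded too, and $y$, $\varphi$ and $u$ are locally H\"older continuous.

The controls $\tilde u_\varepsilon=(\varepsilon+S)^{-1}Su_0$ satisfy \eqref{P4}. They converge to $u_0$ in $L^2$, because the contractions $\varepsilon(\varepsilon+S)^{-1}$ tend to zero on the range of $S$, which contains $C_c^\infty(Q)$. Since $J(u_\varepsilon)\le J(\tilde u_\varepsilon)$, every weak limit of $u_\varepsilon$ as $\varepsilon\to0$ is feasible and optimal for $\varepsilon=0$. Hence it equals $u_0$, which inherits the bound.
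\end{proof}

\begin{theorem}\label{T3}
Let $N=2$ or $3$ and assume \eqref{LQ}. Let $(y_{d*},\psi_*)\in\mathcal D$ have the free state $y_*$. Suppose that $w_*=\psi_*-y_*$ vanishes at a point $\xi_*\in Q$ and has a positive infimum outside each neighbourhood of $\xi_*$. Suppose also that $M_*=D^2w_*(\xi_*)$ has rank at least two, and let $0<\kappa<\lambda_2(M_*)$. Then $(y_{d*},\psi_*)$ has an open neighbourhood $\mathcal U$ in $\mathcal D$ with the following properties.

\noindent$(i)$ Let $\mathcal U_+$ be the set of data in $\mathcal U$ whose free state violates $y\le\psi$. It is open and nonempty. For data in $\mathcal U\setminus\mathcal U_+$, the optimal control $u_0$ is continuous in $Q$.

\noindent$(ii)$ For all data in $\mathcal U_+$, the set $\supp e$ is nonempty and compact in $Q$, and $u_0$ is discontinuous at each first and each last point $\xi$ of it. There,
$$
\osc_\xi u_0\ge2\lambda_2(M_*)-2\kappa .
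$$
If $N=2$, also $\osc_\xi u_0\le2\lambda_2(M_*)+2\kappa$.

\noindent$(iii)$ For all data in $\mathcal U_+$ and all $\varepsilon\in(0,1]$,
$$
\|u_\varepsilon-u_0\|_{L^\infty(Q)}\ge\lambda_2(M_*)-\kappa .
$$
For every $\beta\in(0,1]$, the $C^\beta$ norm of $u_\varepsilon$ on any neighbourhood of such a point $\xi$ tends to infinity as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Take any sequence $(y_{d,k},\psi_k)\to(y_{d*},\psi_*)$ in $\mathcal D$. Let $J_k$ be the cost, $(y_k,u_k)$ the solution for $\varepsilon=0$, and $e_k$ its multiplier. The control $u_*$ of $y_*$ is feasible for the limit data, so it is bounded by Lemma \ref{L6}. Its multiplier is zero.

\step{1}{Convergence.} With $\theta_k=\min(\psi_k/\psi_*)\to1$, the control $\theta_ku_*$ is feasible for the $k$th problem. The $u_k$ are bounded in $L^\infty$ by Lemma \ref{L6}. Hence
$$
\limsup J_*(u_k)=\limsup J_k(u_k)\le J_*(u_*).
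$$
Strong convexity gives $u_k\to u_*$ in $L^2$, and so in $L^{10}$. By comparison with the heat potential, $S$ maps $L^{10}$ boundedly into $L^\infty$. Thus $\psi_k-y_k\to w_*$ uniformly on $Q$, and the contact sets shrink to $\xi_*$. By \eqref{adj}, $e_k\to0$ in distributions. Since $e_k\ge0$, its mass on compact sets tends to zero.

\step{2}{For large $k$, $e_k=0$ if and only if the free state is feasible.} A feasible free state is optimal, and then $e_k=0$. Conversely, let $e_k=0$. Fix $\chi\in C_c^\infty(Q)$ with $\chi=1$ near $\xi_*$, and let $v\in L^\infty(Q)$.

The function $\chi Sv\in W^{2,1}_2$ has compact support. By \eqref{adj} and density, $J_k'(u_k)P(\chi Sv)=0$. The control $v-P(\chi Sv)$ has the bounded state $(1-\chi)Sv$. For large $k$, $\psi_k-y_k$ has a positive lower bound on $\{\chi\ne1\}$. So this direction is feasible with both signs, and $J_k'(u_k)$ vanishes on it too. Hence $J_k'(u_k)=0$, and $y_k$ is the free state.

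\step{3}{Conclusion.} If the free states are infeasible, Steps 1 and 2 give $(a)$--$(c)$ of Theorem \ref{T2} for large $k$. Thus $M_k(\xi_k)\to M_*$ for every choice of first or last points. Since the sequence was arbitrary, there is a neighbourhood $\mathcal U$ such that $\|M(\xi)-M_*\|\le\kappa$ at these points for all data in $\mathcal U_+$. Now $(ii)$ follows from \eqref{main}.

The free state depends continuously in $L^2$ on $y_d$, so $\mathcal U_+$ is open. It contains $(y_{d*},\psi_*-\delta)$ for small $\delta>0$. Outside $\mathcal U_+$ the multiplier is zero, and Theorem \ref{T1} completes the proof of $(i)$.

Every continuous function is at $L^\infty$ distance at least $\frac12\osc_\xi u_0$ from $u_0$. This gives the inequality in $(iii)$. If the $C^\beta$ norms near $\xi$ were bounded along a sequence $\varepsilon\to0$, the weak limit $u_0$ would be continuous at $\xi$, contrary to $(ii)$.
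\end{proof}

\begin{example}{\rm
Data as in Theorem \ref{T3} exist for every $\Omega$, $T$ and $\nu$. Take $y_*\in C_c^\infty(Q)$ whose maximum is positive, attained at one point, and nondegenerate. Put $y_{d*}=y_*+\nu\A y_*$ and $\psi_*=\max y_*$.

For an analytic example, let $\Omega=(0,\pi)^N$ with $N=2$ or $3$, and
$$
T=\pi-\arctan\frac1N,\qquad y_*=\sin t\prod_{i=1}^N\sin x_i,\qquad y_d=\big(1+\nu(1+N^2)\big)y_* .
$$
The control $u_*=Py_*=(\cos t+N\sin t)\prod_i\sin x_i$ vanishes at $t=T$ and on the lateral boundary, and $\nu P^*u_*=y_d-y_*$. So $y_*$ is the free state. With $\psi_*=1$ we have $M_*={\rm Id}$. Hence the optimal control under the constant bound $y\le1-\delta$ is discontinuous for every small $\delta>0$. For $N=2$, its oscillation at the first and last points of $\supp e$ tends to $2$ as $\delta\to0$.}
\end{example}

\begin{remark}{\rm
By Theorem \ref{T3}, the assumption $g_u\ge\gamma>0$ in \cite[Theorem 4.1]{KK} cannot be weakened to $g_u\ge0$, $g_y=1$, even for a dense set of data. Nor can that theorem hold with a modulus of continuity independent of $\gamma$. On the other hand, \cite{KK} allows variable coefficients and general costs that are strongly convex in $u$, and it reaches the boundary. Our results concern interior points, the Laplacian and a quadratic control cost. Theorem \ref{T3} makes no claim for data far from the threshold of activity; for those, continuity is decided by the rank condition of Theorem \ref{T1}.}
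\end{remark}

\begin{thebibliography}{99}

\bibitem{CF} L.A. Caffarelli and A. Friedman, {\it The obstacle problem for the biharmonic operator}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), 151--184.

\bibitem{Ca} E. Casas, {\it Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations}, SIAM J. Control Optim., 35 (1997), 1297--1327.

\bibitem{CMV} E. Casas, M. Mateos and B. Vexler, {\it New regularity results and improved error estimates for optimal control problems with state constraints}, ESAIM Control Optim. Calc. Var., 20 (2014), 803--822.

\bibitem{CV} C. Christof and B. Vexler, {\it New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints}, ESAIM Control Optim. Calc. Var., 27 (2021), article 4.

\bibitem{F1} J. Frehse, {\it Zum Differenzierbarkeitsproblem bei Variationsungleichungen h\"oherer Ordnung}, Abh. Math. Sem. Univ. Hamburg, 36 (1971), 140--149.

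\bibitem{F2} J. Frehse, {\it On the regularity of the solution of the biharmonic variational inequality}, Manuscripta Math., 9 (1973), 91--103.

\bibitem{Ha} W.W. Hager, {\it Lipschitz continuity for constrained processes}, SIAM J. Control Optim., 17 (1979), 321--338.

\bibitem{Kh} H. Khanh, {\it Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints}, arXiv:2612.34185 (2026).

\bibitem{KK} H. Khanh and B.T. Kien, {\it Regularity of multipliers and second-order optimality conditions for semilinear parabolic optimal control problems with mixed pointwise constraints}, arXiv preprint (2023).

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, {\it Linear and Quasilinear Equations of Parabolic Type}, AMS, Providence, 1968.

\bibitem{La} N.S. Landkof, {\it Foundations of Modern Potential Theory}, Springer, Berlin, 1972.

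\bibitem{MM} S. Mayboroda and V. Maz'ya, {\it Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation}, Invent. Math., 175 (2009), 287--334.

\bibitem{Ma} V. Maz'ya, {\it Topics on Wiener regularity for elliptic equations and systems}, Mem. Differ. Equ. Math. Phys., 64 (2015), 1--121.

\bibitem{MPT} C. Meyer, U. Pr\"ufert and F. Tr\"oltzsch, {\it On two numerical methods for state-constrained elliptic control problems}, Optim. Methods Softw., 22 (2007), 871--899.

\bibitem{NT} I. Neitzel and F. Tr\"oltzsch, {\it On regularization methods for the numerical solution of parabolic control problems with pointwise state constraints}, ESAIM Control Optim. Calc. Var., 15 (2009), 426--453.

\bibitem{RT} A. R\"osch and F. Tr\"oltzsch, {\it On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints}, SIAM J. Control Optim., 46 (2007), 1098--1115.

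\end{thebibliography}
\end{document}
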